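# DOES A HIGHER DEGREE INCREASE THE VARIANCE OF LOCAL POLYNOMIAL REGRESSION?

Claude

*Autonomous unpublished manuscript*

*Key Words:* local polynomial fitting; order of the fit; orthogonal polynomials; autoregressive process.

## ABSTRACT

We compare the variances of local polynomial estimators of consecutive degrees that share a bandwidth and a symmetric, unimodal, Lipschitz kernel of bounded support. For regular fixed designs and short-range dependent errors, we prove that the asymptotic variance never decreases with the degree at interior points and at the endpoints, for any derivative. For the regression function, however, every such kernel and every $p\ge1$ admit a part of the boundary region where degree $p+1$ has a smaller variance constant than degree $p$. For arbitrary designs and uncorrelated errors, one more degree cannot divide the variance of the regression estimator by four, and this constant is sharp for every such kernel and degree. Finally, for equally spaced designs and summable correlations, the monotonicity holds in finite samples for all such kernels if and only if the errors are uncorrelated.

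## 1. INTRODUCTION

Francisco-Fernández and Vilar-Fernández (2001) studied local polynomial fitting in the model

$$Y_t=m(x_t)+\varepsilon_t,\qquad 1\le t\le n, \tag{1}$$

where $x_1\le\dots\le x_n$ are fixed points of $[0,1]$ and the errors are stationary, with zero mean and $Cov(\varepsilon_t,\varepsilon_{t+k})=\sigma^2c(k)$, $c(0)=1$. They built one bandwidth selector on the asymptotic variance of the estimator and another on its exact variance. In both, the bias is assessed with a second fit of higher degree. It is natural to ask whether the higher degree must be paid for with a larger variance, and whether the two variance formulas give the same answer.

That it must is generally taken for granted. For ordinary least squares with uncorrelated errors the fact is classical (Walls and Weeks (1969)). Kernel weights, however, are not the reciprocals of the error variances, so the Gauss–Markov argument does not apply. Ruppert and Wand (1994) and Fan and Gijbels (1995, 1996) found that every other step in the degree leaves the interior variance constant unchanged, and evaluated the remaining steps for standard kernels. Pei et al. (2022) studied the choice of degree at an endpoint. Finite-sample variances under independence were examined by Seifert and Gasser (1996) and Loader (1999). We know of no earlier proof of monotonicity for a general class of kernels, and of no bound on its possible failure.

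The paper is arranged as follows. Section 2 settles the question for the asymptotic variance and for arbitrary designs with uncorrelated errors. Section 3 treats the exact variance under dependence. Section 4 contains examples, and the proofs are collected in Section 5.

## 2. THE ESTIMATOR AND ITS VARIANCE

### 2.1. The estimator.

For $0\le j\le p$, let $\hat\beta_{j,p}(x)$ be the coefficient of $(x_t-x)^j$ in the least squares polynomial of degree $p$ with weights $K(u_t)$, where $u_t=(x_t-x)/h$. It estimates $m^{(j)}(x)/j!$. Degrees $p$ and $p+1$ are always compared at the same $x$, $K$ and $h$, and the window $(x-h,x+h)$ is assumed to contain at least $p+2$ distinct design points. We use the following assumptions.

**A.1.** $K$ is symmetric, Lipschitz continuous, nonincreasing on $[0,\infty)$, positive on $(-1,1)$ and zero elsewhere.

**A.2.** The design satisfies $\int_0^{x_t}f=(t-1)/(n-1)$ for a positive, continuously differentiable density $f$. Moreover, $h\to0$ and $nh\to\infty$.

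**A.3.** $\sum_k|c(k)|<\infty$. We write $c(\varepsilon)=\sigma^2\sum_{k\in\mathbb Z}c(k)$.

Let $\mathcal P_p$ denote the polynomials of degree at most $p$, and $[u^j]r$ the coefficient of $u^j$ in $r$. Given a finite measure $\mu$ whose support is compact and has at least $p+1$ points, define $q_{j,p}\in\mathcal P_p$ and $V_{j,p}$ by

$$\int q_{j,p}\,r\,d\mu=[u^j]r\quad(r\in\mathcal P_p),\qquad V_{j,p}=\int Kq_{j,p}^2\,d\mu. \tag{2}$$

For $\mu=\sum_tK(u_t)\delta_{u_t}$, the normal equations give

$$h^j\hat\beta_{j,p}(x)=\sum_t\ell_tY_t,\qquad \ell_t=K(u_t)q_{j,p}(u_t),\qquad Var\big(h^j\hat\beta_{j,p}(x)\big)=\sigma^2\sum_{s,t}\ell_s\ell_t\,c(s-t). \tag{3}$$

With uncorrelated errors this variance is $\sigma^2V_{j,p}$.

### 2.2. The asymptotic variance.

For $0\le b\le1$, let $V_{j,p}(b)$ be the constant (2) for $d\mu=K(u)\,du$ on $[-b,1]$.

**PROPOSITION 1.** Assume A1–A3. Let $x=bh$ with $0\le b<1$, or let $x\in(0,1)$ be fixed and $b=1$. Then

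$$nh^{2j+1}f(x)\,Var\big(\hat\beta_{j,p}(x)\big)\longrightarrow c(\varepsilon)\,V_{j,p}(b).$$

The interior case is the variance formula of Francisco-Fernández and Vilar-Fernández (2001, Corollary 1). When $c(\varepsilon)>0$, the asymptotic comparison thus reduces to that of the constants.

**THEOREM 1.** Assume A1, and let $0\le j\le p$.

(a) At the endpoint, $V_{j,p+1}(0)>V_{j,p}(0)$. In the interior, $V_{j,p+1}(1)>V_{j,p}(1)$ if $p-j$ is odd, and the two are equal if $p-j$ is even.

(b) For every $p\ge1$ there is a nonempty open interval of values $b\in(0,1)$ on which $V_{0,p+1}(b)<V_{0,p}(b)$.

(c) For every $b\in[0,1]$, $V_{0,p+1}(b)>V_{0,p}(b)/4$.

(d) Let $b\in\{0,1\}$, and let $L_p$ be the value of $V_{0,p}(b)/V_{0,0}(b)$ for the uniform kernel. The supremum of this ratio over the kernels satisfying A1 is $L_p^2$.

For example, in the interior a local quadratic or cubic fit has more than $1$ and at most $81/16$ times the variance constant of the local linear fit.

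### 2.3. Arbitrary designs.

The exception in part (b) is caused by an asymmetric window. The next result gives the exact extent of this effect.

**THEOREM 2.** Assume A1, and let the errors be uncorrelated.

(a) Suppose that the design points in the window are symmetric about $x$, or all lie on one side of $x$ (they may include $x$). Then $Var(\hat\beta_{j,p+1}(x))\ge Var(\hat\beta_{j,p}(x))$ for all $0\le j\le p$.

(b) For every design and every $p\ge0$,

$$Var\big(\hat\beta_{0,p+1}(x)\big)>\tfrac14\,Var\big(\hat\beta_{0,p}(x)\big). \tag{4}$$

For each $K$, $p$ and $x\in(h,1-h)$, the infimum of the ratio of these variances over all finite designs is exactly $1/4$.

## 3. THE EXACT VARIANCE UNDER DEPENDENCE

In this section the design is equally spaced. We call $x\in(h,1-h)$ *central* if it is a design point or lies halfway between two consecutive ones. In Proposition 1 the dependence enters only through the common factor $c(\varepsilon)$, so one might expect Theorem 2(a) to survive weak correlation. It does not.

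**THEOREM 3.** Under A3, the following statements are equivalent.

(i) $c(k)=0$ for all $k\ne0$.

(ii) $Var(\hat\beta_{j,p+1}(x))\ge Var(\hat\beta_{j,p}(x))$ at $x=0$ and at all central points, for all $n$, $h$, $0\le j\le p$ and all kernels satisfying A1.

(iii) Statement (ii) holds in the single case $j=0$, $p=1$.

Under positive dependence, part of the monotonicity remains at central points. Assumption A3 is not needed for this.

**THEOREM 4.** Assume A1, and let $x$ be central. Then $Var(\hat\beta_{j,p+1}(x))\ge Var(\hat\beta_{j,p}(x))$ in each of the following cases.

(a) $j=0$, $p=1$, and $c(k)$ is nonnegative and nonincreasing for $k\ge0$.

(b) $0\le j\le p$ are arbitrary, the weights $K(u_t)$ are constant in the window, and $c(k)=\int\rho^{|k|}dG(\rho)$ for a distribution $G$ on $[0,1)$.

**COROLLARY 1.** Let $c(k)=\rho^{|k|}$ with $|\rho|<1$. At central points, the local quadratic estimator of $m$ is at least as variable as the local linear one, for all $n$, $h$ and all kernels satisfying A1, if and only if $\rho\ge0$. For every $\rho>0$, the same comparison fails at $x=0$ for some $n$, $h$ and $K$.

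We have not determined whether Theorem 4(b) extends to all unimodal weights.

## 4. EXAMPLES

### 4.1. Bias correction.

Suppose that the leading bias term of $\hat\beta_{j,p}$ is estimated from a fit of degree $p+1$ with the same kernel and bandwidth, and is then subtracted. The result is $\hat\beta_{j,p+1}$ (see Calonico, Cattaneo and Farrell (2018)). By Theorem 1, under A1–A3 this correction never lowers the asymptotic variance at interior points or endpoints, although it can do so in between. The gain may be small. For the Epanechnikov kernel, evaluating (2) gives $V_{0,1}(1/4)\approx1.711$ and $V_{0,2}(1/4)\approx1.703$.

### 4.2. Kernels that are not unimodal.

Such kernels have been proposed for correlated errors (De Brabanter et al. (2011)). If unimodality is dropped, no positive constant can replace $1/4$, even in the interior.

To see this, take $K_0$ satisfying A1, put $a^2=\int u^4K_0/\int u^2K_0$ with $a>0$, and let

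$$K(u)=K_0(u)+\delta^{-1}\big(1-\big||u|-a\big|/\delta\big)_+ .$$

With $\mu_i=\int u^iK$, we have $q_{0,2}(u)=(\mu_4-\mu_2u^2)/(\mu_0\mu_4-\mu_2^2)$ and $\mu_4/\mu_2=a^2+O(\delta)$. Hence $Kq_{0,2}$ and $V_{0,2}(1)$ remain bounded as $\delta\to0$, whereas $V_{0,1}(1)=\int K^2/\mu_0^2\to\infty$.

## 5. PROOFS

We begin with three lemmas. In them, $\mu$ is any finite measure whose support is compact and has at least $p+2$ points, and $\|\cdot\|$ is the norm of $L^2(\mu)$. The function $K\ge0$ is only required to be bounded, nonincreasing in $|u|$ and positive $\mu$-almost everywhere.

Let $\pi$ be the monic polynomial of degree $p+1$ orthogonal to $\mathcal P_p$, and put $a_j=[u^j]\pi$. The zeros $z_0<\dots<z_p$ of $\pi$ are real, simple and interior to the convex hull of the support (Szegő (1975, Section 3.3)).

The polynomials $\pi_i=\pi/(u-z_i)$ form an orthogonal basis of $\mathcal P_p$, because for $i\neq l$ the product $\pi_i\pi_l$ is $\pi$ times an element of $\mathcal P_p$. Therefore (2) gives

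$$q_{j,p}=\sum_{i=0}^p\frac{[u^j]\pi_i}{\|\pi_i\|^2}\,\pi_i,\qquad q_{j,p+1}=q_{j,p}+\frac{a_j}{\|\pi\|^2}\,\pi, \tag{5}$$

$$V_{j,p+1}-V_{j,p}=\frac{2a_j}{\|\pi\|^2}\int Kq_{j,p}\,\pi\,d\mu+\frac{a_j^2}{\|\pi\|^4}\int K\pi^2d\mu. \tag{6}$$

The first lemma uses the device in Markov's (1886) theorem on the motion of the zeros under a change of weight; see Szegő (1975, Section 6.12).

**LEMMA 1.** If $\mu$ is carried by $[0,\infty)$, or if $\mu$ is symmetric and $p-j$ is odd, then $V_{j,p+1}>V_{j,p}$. If $\mu$ is symmetric and $p-j$ is even, then $q_{j,p+1}=q_{j,p}$.

*Proof.* In the first case all $z_i$ are positive. Thus $[u^j]\pi_i$ has sign $(-1)^{p-j}$ and $a_j$ has the opposite sign. By (5), $a_jq_{j,p}=\sum_i\alpha_i\,\pi/(z_i-u)$ with $\alpha_i>0$. Since $\int\pi\pi_i\,d\mu=0$,

$$\int K\frac{\pi^2}{z_i-u}\,d\mu=\int\big(K(u)-K(z_i)\big)(z_i-u)\,\pi_i^2\,d\mu\ge0. \tag{7}$$

So the first term of (6) is nonnegative, and the second is positive.

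If $\mu$ is symmetric, $\pi$ has the parity of $p+1$ and $q_{j,p}$ has the parity of $j$. For $p-j$ even, $a_j=0$. For $p-j$ odd, the polynomials $\pi/(u^2-z_i^2)$ with $z_i>0$ form an orthogonal basis of the elements of $\mathcal P_p$ with the parity of $j$. Their coefficients of $u^j$ have the sign opposite to that of $a_j\neq0$. Hence

$$a_jq_{j,p}=\sum_{z_i>0}\alpha_i\frac{\pi}{z_i^2-u^2},\qquad\alpha_i>0, \tag{8}$$

and the argument of (7) applies with $z_i^2-u^2$ in place of $z_i-u$. ∎

**LEMMA 2.** Suppose $\pi(0)\ne0$. Put $q=q_{0,p}$, $d=q_{0,p+1}-q$ and $r=q+sd$, where $s>0$. There are real zeros $\zeta_i\neq0$ of $r$ and numbers $\gamma_i>0$ such that

$$q=\sum_i\gamma_ir_i,\qquad r_i=\frac{r}{1-u/\zeta_i}. \tag{9}$$

If $\mu$ is carried by $[0,\infty)$, all $\zeta_i$ are positive. Moreover,

$$\int rr_i\,d\mu=q(0)+s\,d(0),\qquad\int r^2d\mu=q(0)+s^2d(0). \tag{10}$$

*Proof.* By (5), $q/d=v^t(I-uA)^{-1}v$, where $A=\mathrm{diag}(1/z_i)$ and $v_i=\|\pi\|/(|z_i|\,\|\pi_i\|)$. The Sherman–Morrison formula gives

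$$\frac qr=\frac{q/d}{s+q/d}=v^t(C-suA)^{-1}v,\qquad C=sI+vv^t.$$

The symmetric matrix $sC^{-1/2}AC^{-1/2}$ has real nonzero eigenvalues $1/\zeta_i$, which are positive if all $z_i$ are. Diagonalizing it, we obtain $q/r=\sum_i\gamma_i/(1-u/\zeta_i)$ with $\gamma_i\ge0$.

Merge the terms with equal $\zeta_i$ and delete those with $\gamma_i=0$. Each remaining $\zeta_i$ is a pole of $q/r$, and hence a zero of $r$. This proves (9).

Since $r_i\in\mathcal P_p$ and $d\perp\mathcal P_p$, we have $\int rr_i\,d\mu=\int qr_i\,d\mu=r_i(0)=r(0)$. Finally, $\|q\|^2=q(0)$ and $\|d\|^2=d(0)$, which gives (10). ∎

**LEMMA 3.** For every $\mu$, $V_{0,p+1}>V_{0,p}/4$. If $\mu$ is carried by $[0,\infty)$, then also

$$V_{0,p+1}/q_{0,p+1}(0)^2\le V_{0,p}/q_{0,p}(0)^2. \tag{11}$$

*Proof.* If $\pi(0)=0$, then $q_{0,p+1}=q_{0,p}$ and there is nothing to prove. Otherwise apply Lemma 2 with $s=2$, and put

$$g_i=2rr_i-r^2=r_i^2\,(1-u^2/\zeta_i^2).$$

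By (10), $\int g_i\,d\mu=q(0)>0$. Since $(K(u)-K(\zeta_i))\,g_i(u)\ge0$ for all $u$, it follows that $\int Kg_i\,d\mu\ge0$. Thus $\int Krr_i\,d\mu\ge\frac12\int Kr^2d\mu>0$, and (9) gives $\int Kqr\,d\mu>0$. As $r=2q_{0,p+1}-q$, the Cauchy–Schwarz inequality yields

$$V_{0,p}<2\int Kq\,q_{0,p+1}\,d\mu\le2\,(V_{0,p}V_{0,p+1})^{1/2},$$

which is the first assertion.

For (11) take $s=1$, so that $r=q_{0,p+1}$. The function $rr_i-r^2=r_i^2(1-u/\zeta_i)\,u/\zeta_i$ has integral zero by (10). It is nonnegative on $[0,\zeta_i]$ and nonpositive beyond, so $\int Krr_i\,d\mu\ge V_{0,p+1}$. Since $\sum_i\gamma_i=q(0)/r(0)$,

$$\frac{q(0)}{r(0)}V_{0,p+1}\le\int Kqr\,d\mu\le(V_{0,p}V_{0,p+1})^{1/2}. \qquad ∎$$

### PROOF OF PROPOSITION 1.

Put $N=nhf(x)$. The $O(N)$ points $u_t\in[-b,1]$ have spacings $N^{-1}(1+o(1))$, uniformly. Hence the moments of $N^{-1}\sum_tK(u_t)\delta_{u_t}$ converge to those of $K(u)\,du$ on $[-b,1]$.

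It follows that $N\ell_t=K(u_t)q_{j,p}(u_t)+o(1)$ uniformly in the window, where $q_{j,p}$ now belongs to the limiting measure. For each fixed $k$, Riemann sums give $N\sum_t\ell_t\ell_{t+k}\to V_{j,p}(b)$. These quantities are bounded in absolute value by $N\sum_t\ell_t^2=O(1)$. The result follows from (3), A3 and dominated convergence.

### PROOF OF THEOREM 1.

Parts (a) and (c) follow from Lemmas 1 and 3.

*Part (b).* The smallest zero $z_0(b)$ of $\pi$ is continuous in $b$. It is positive at $b=0$. It is negative at $b=1$, by symmetry and because $p+1\ge2$. Let $b_0\in(0,1)$ be the largest value with $z_0(b_0)=0$, so that $z_0(b)<0$ for $b>b_0$.

Since $a_0=-z_0\pi_0(0)$, formula (6) reads

$$V_{0,p+1}(b)-V_{0,p}(b)=-z_0(b)\,D(b)$$

with $D$ continuous. At $b_0$ we have $\pi=u\pi_0$ and, by (5), $q_{0,p}=\pi_0(0)\pi_0/\|\pi_0\|^2$. Thus $D(b_0)$ is a positive multiple of

$$\int Ku\pi_0^2\,d\mu=\int_0^1K(u)H(u)\,du,\qquad H(u)=uK(u)\big[\pi_0(u)^2-I\{u<b_0\}\,\pi_0(-u)^2\big].$$

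The $p\ge1$ zeros of $\pi_0$ are positive, so $|\pi_0(u)|<|\pi_0(-u)|$ for $u>0$. Hence $H<0$ on $(0,b_0)$, while $H>0$ almost everywhere on $(b_0,1)$. Also $\int_0^1H=\int\pi\pi_0\,d\mu=0$. Because $K(u)<K(b_0)$ near $u=1$,

$$\int_0^1KH=\int_0^1\big(K-K(b_0)\big)H<0.$$

Therefore $D<0$ near $b_0$, and (b) holds on an interval $(b_0,b_0+\delta)$.

*Part (d).* For $b=0$, iterate (11). For $b=1$, do the same for the image of $\mu$ under $y=u^2$, with $K(\sqrt{|y|})$ in place of $K$. In both cases,

$$V_{0,p}/V_{0,0}\le\big(q_{0,p}(0)\,\mu(\mathbb R)\big)^2.$$

By (2) and the Cauchy–Schwarz inequality, $1/q_{0,p}(0)$ is the minimum of $\int r^2d\mu$ over $r\in\mathcal P_p$ with $r(0)=1$. For the uniform kernel of height one, $V_{0,p}=q_{0,p}(0)$. By scaling, the minimum for Lebesgue measure on $[-ab,a]$ is therefore the length of that interval divided by $L_p$.

Under A1, $\mu$ is a positive mixture of these Lebesgue measures over $0<a\le1$. Hence $1/q_{0,p}(0)\ge\mu(\mathbb R)/L_p$, and the ratio is at most $L_p^2$.

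For sharpness take

$$K(u)=\min\{1,(1-|u|)_+/\delta\}+\delta^{-2/3}(1-|u|/\delta)_+ .$$

As $\delta\to0$, the moments of $K$ tend to those of the uniform kernel, while the normalized measure $K^2du$ tends to a point mass at zero. The ratio then tends to $L_p^2$.

### PROOF OF THEOREM 2.

Part (a) and inequality (4) follow from (3) and Lemmas 1 and 3, after a reflection if necessary.

To find the infimum, we describe a design on the scale of the $u_t$. Fix distinct sites $s_1,\dots,s_p\in(0,1/2)$ and numbers $a,a'\in(1/2,1)$. Place one observation at $a$, and $M$ observations at each of $s_1,\dots,s_p,-a'$. Put $\Lambda=\prod_is_i/(s_i-a)\neq0$.

The fit of degree $p+1$ interpolates the $p+2$ site means. By Lagrange's formula its variance is

$$\sigma^2\Big\{\Lambda^2\Big(\frac{a'}{a+a'}\Big)^2+O(1/M)\Big\},$$

uniformly in $a'$.

Now let $a'\uparrow1$ with $M$ and $a$ fixed. Then $K(a')\to0$, so the fit of degree $p$ tends to the interpolant of the means at the other $p+1$ sites. The observation at $a$ receives a weight tending to $\Lambda$, and the limiting variance is at least $\sigma^2\Lambda^2$.

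The infimum of the ratio is thus at most $(1+a)^{-2}+O(1/M)$. Let $M\to\infty$ and then $a\uparrow1$. By continuity, tied points may be replaced by nearby distinct ones.

### PROOF OF THEOREM 3.

Theorem 2(a) shows that (i) implies (ii), and (ii) contains (iii). Assume (iii). From now on, distances from $x$ are measured in units of the design spacing.

Let $T$ be a set of $L\ge3$ consecutive design points, either centered at a central point $x$ or beginning at $x=0$. Give weight $1$ to the points of $T$. Give weight $\eta$ to the set $U$ of the other points within distance $R$ of $x$, and weight $0$ to the rest. For a fixed $\tau>0$, choose $\eta=\tau/\sum_{u\in U}u^4$. For large $R$, and suitable $n$ and $h$, these weights come from a piecewise linear kernel satisfying A1.

As $R\to\infty$, $\eta\sum_U|u|^i\to0$ for $i\le3$. The inner product on $\mathcal P_2$ therefore tends to

$$\sum_{u\in T}r(u)\tilde r(u)+\tau\,[u^2]r\,[u^2]\tilde r.$$

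Let $q=q_{0,1}$ and $\pi$ refer to counting measure on $T$. If $\bar u$ is the center of $T$, then $\pi(u)=(u-\bar u)^2-(L^2-1)/12$. The weights $\ell_t$ of the linear and quadratic fits converge on $T$ to

$$q\qquad\text{and}\qquad q+\theta\,\pi(0)\,\pi,\qquad\theta=(\|\pi\|^2+\tau)^{-1},$$

respectively. For both fits $\sum_U|\ell_t|\to0$.

The function $q-1/L$ is odd about $\bar u$, and $\pi$ is even about $\bar u$. Hence, by (3), the difference of the two variances tends to

$$\frac{2\sigma^2\theta}{L}\,\pi(0)\,M_L+O(\theta^2),\qquad M_L=\sum_{s,t\in T}c(s-t)\,\pi(t). \tag{12}$$

Letting $\tau\to\infty$, we see that (iii) forces $\pi(0)M_L\ge0$.

The number $M_L$ is the same for both positions of $T$. However, $\pi(0)=-(L^2-1)/12<0$ in the centered position, and $\pi(0)=(L-1)(L-2)/6>0$ at the endpoint. Thus $M_L=0$ for every $L\ge3$.

Since $\sum_T\pi=0$, the value of $M_L$ is unaffected by changing $c(0)$ or by adding a constant to all the $c(k)$. If $c(1)=\dots=c(L-2)$, it follows that

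$$M_L=\tfrac13(L-1)(L-2)\big(c(L-1)-c(1)\big). \tag{13}$$

By induction $c(k)=c(1)$ for all $k\ge1$, and A3 gives (i).

### PROOF OF THEOREM 4.

By Lemma 1 we may suppose that $p-j$ is odd. Let $w(t)$ be the kernel weight at signed distance $t$ from $x$. It suffices to show that $Cov(\hat\beta_{j,p},\hat\beta_{j,p+1}-\hat\beta_{j,p})\ge0$. By (3) and (5), this covariance is a positive multiple of

$$Q=a_j\sum_{s,t}w(s)\pi(s)\,c(s-t)\,w(t)q_{j,p}(t).$$

*Case (a).* Here $q_{0,1}$ is a positive constant, $\pi(s)=s^2-z^2$ for some $z>0$, and $a_0<0$. Both $c$ and $w$ are positive mixtures of indicators of centered lattice intervals. Hence $F(s)=\sum_tc(s-t)w(t)$ is nonincreasing in $|s|$. Since $\sum w\pi=0$ and $\pi$ changes sign only at $|s|=z$, we get $\sum w\pi F\le0$. Thus $Q\ge0$.

*Case (b).* By linearity in $c$, it is enough to treat $c(k)=\rho^{|k|}$. For $\rho=0$, orthogonality gives $Q=0$. Let $0<\rho<1$, and let $w=1$ on the design points $-N,\dots,N$ of the window.

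When $t$ runs over the whole lattice, $\sum_t\rho^{|s-t|}q_{j,p}(t)$ is a polynomial in $s$ of degree at most $p$, and so is orthogonal to $\pi$. Since $q_{j,p}$ and $\pi$ have the same parity, it follows that

$$Q=-2\Big(\sum_{t>N}a_jq_{j,p}(t)\,\rho^{t}\Big)\Big(\sum_{|s|\le N}\pi(s)\,\rho^{-s}\Big).$$

The first sum is negative by (8). In the second, subtract from $\rho^{-s}$ its interpolating polynomial at the zeros of $\pi$, which does not change the sum. The remainder is $\pi(s)$ times a divided difference of order $p+1$. That difference is positive, because all derivatives of $\rho^{-s}$ are positive. Hence the second sum is positive, and $Q>0$.

### PROOF OF COROLLARY 1.

For $\rho\ge0$, apply Theorem 4(a). By (13), $M_3=\frac23\rho(\rho-1)$. For small $\theta$, the limit (12) with $L=3$ is therefore negative at a central point if $\rho<0$, and at $x=0$ if $\rho>0$.
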